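\documentclass[a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\MF}{\mathcal M_{\mathcal F}}
\newcommand{\Ne}{N_{\mathrm{eff}}}
\DeclareMathOperator{\erg}{erg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Prob}{Prob}

\title[Knowledge evolution with individual learning]{Convergence and creation of knowledge in a cultural evolution model with individual learning}
\author{Claude}
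\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A population accumulates knowledge only if its members both copy one another and innovate. Billiard, Derex, Maisonneuve and Rey proposed a model with these two mechanisms. They proved convergence to a common knowledge when the rate $\tau$ of innovation is zero, and left the case $\tau>0$ open. We extend their theorem to an explicit range of positive rates, for every compact convex class of functions and under a weaker assumption on the population structure. A counterexample shows that some restriction is necessary. With finitely many experiences and unconstrained functions, we treat every rate $\tau<1$ and every sample size $m$, and show that the residual disagreement has exact order $m^{-1/2}$ when $\tau>0$. Finally, we determine what the population learns in this setting: without a credibility floor and for large samples, the equilibrium density of the common knowledge is a power of the likelihood, with an exponent that we compute from the social network.
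\end{abstract}

\maketitle

\section{Introduction}

\subsection{On individual learning}

Copying preserves what a group already knows, but it adds nothing to it. New knowledge comes from the trials of individuals, and those trials also pull the members of the group apart. Theories of cumulative culture ask whether the group stays coherent under these two forces, and how its size and organization affect the quality of what it learns \cite{Henrich,Powell}.

Billiard, Derex, Maisonneuve and Rey \cite{BDMR} gave a mathematical form to these questions, starting from the language model of Cucker, Smale and Zhou \cite{CSZ}. Each individual holds a function from experiences to concepts and refits it at every step to $m$ random examples. A proportion $\tau$ of the examples are her own innovations. The others are copied from the population, with weights given by a structure matrix $\Gamma$ and by credibilities bounded below by $c_{\min}$.

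Their main result \cite[Theorem 2]{BDMR} assumes that $\tau=0$, $\Gamma>0$, $c_{\min}>0$, and that the class $\cF$ of admissible functions is compact and convex. It states that, if $m$ exceeds a threshold depending on $t$ and $\delta$, the distance from the state $k^t$ to the set $\MF$ of consensus states satisfies
\begin{equation}\label{eq:old}
d(k^t,\MF)\le C\alpha^t\,d(k^0,\MF),\qquad \alpha<1,
\end{equation}
with probability at least $1-\delta$. The authors state that they could not prove convergence for $\tau>0$ \cite[Section 4.2]{BDMR}. Their simulations suggest that agreement persists, and that the common knowledge moves towards the most likely function.

We know of no later proof of either statement. Other work on agents who learn from each other's samples concerns different update rules, such as histogram estimation with decreasing steps \cite{SJ} or regression models trained on each other's outputs \cite{WZS}. Related results in genetics and optimization are discussed in Section \ref{sec:comparison}.

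\subsection{Outline of the paper}

Section \ref{sec:model} recalls the model. Section \ref{sec:general} proves Theorem \ref{th:main}, which contains \eqref{eq:old} and allows $\tau>0$ and zero entries in $\Gamma$. It also shows that the unrestricted extension of \eqref{eq:old} is false for every $\tau\in(0,1)$. Section \ref{sec:finite} treats finitely many experiences, as in the simulations of \cite{BDMR}. There Theorem \ref{th:finite} holds for all $\tau<1$ and all $m\ge1$, and allows $c_{\min}=0$. Section \ref{sec:creation} proves that the law of the population converges, and identifies the limit for large samples (Theorem \ref{th:gibbs}).

\section{Presentation of the mathematical model}\label{sec:model}

We use the following notation.
\begin{itemize}
\item The vector $(1,\dots,1)^T\in\R^N$ is denoted by $\mathbf e$. Inequalities between matrices are entrywise.
\item The Euclidean norm of a vector or of a finite array is denoted by $|\cdot|$.
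\item The positive constants $C$ and $c_0$ may change from line to line. They depend on the parameters of the model, but not on $m$, $t$, $\delta$ or the state, unless we say so.
\end{itemize}

\subsection{Knowledge and credibility}

The set of \emph{experiences} is a compact set $\cE\subset\R^n$. It carries a finite measure $\mathrm de$ (Lebesgue or counting measure), whose normalization is the probability $\mu$. The set of \emph{concepts} is a Borel set $\cC\subset\R^l$ containing $0$. The \emph{knowledge-like functions} form a set $\cF$ of bounded Borel maps from $\cE$ to $\cC$. Compactness of $\cF$ refers to the uniform norm, and $\|\cdot\|$ is the norm of $L^2(\mu)$. The experiences that $f$ conceptualizes form the set $E_f=\{e:f(e)\ne0\}$.

A population of $N\ge2$ individuals has a state $k=(k_1,\dots,k_N)\in\cF^N$. We put
\[
\MF=\{(f,\dots,f):f\in\cF\},\qquad d(k,k')=\max_i\|k_i-k_i'\|,\qquad D(k)=\max_{i,j}\|k_i-k_j\|.
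\]
Then $D(k)/2\le d(k,\MF)\le D(k)$. The distance used in \cite{BDMR} is equivalent to $d$.

\begin{definition}
Let $\Gamma=(\gamma_{ij})$ be a nonnegative $N\times N$ matrix with no zero row, let $L:\cE\times\cC\to[0,1]$ be a Borel \emph{likelihood landscape} with $L(\cdot,0)=1/2$, and let $c_{\min}\in[0,1]$. In the state $k$, the \emph{credibility} of $j$ for $i$ is
\[
c_{ij}=\max\Big\{c_{\min},\ \frac{1}{1+\mathbf 1_{i\ne j}\operatorname{vol}(k_j(\cE))}\exp\int_{E_{k_i}}\ln L(e,k_j(e))\,\mathrm de\Big\},
\]
where $\operatorname{vol}$ is Lebesgue measure. The \emph{social learning matrix} $\Lambda=\Lambda(k)$ has entries $\lambda_{ij}=\gamma_{ij}c_{ij}/\sum_a\gamma_{ia}c_{ia}$, or $1/N$ if the denominator vanishes.
\end{definition}

We read the indicator in the credibility formula of \cite{BDMR} as restricting the integral to $E_{k_i}$, as the worked example of that paper does. Write $P_{ij}=\gamma_{ij}/\sum_a\gamma_{ia}$. Since $c_{\min}\le c_{ij}\le1$,
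\begin{equation}\label{eq:lower}
\Lambda(k)\ge c_{\min}P\qquad\text{for every }k.
\end{equation}

\subsection{Dynamics}

Fix $\tau\in[0,1)$ and $\sigma_E,\sigma>0$. The \emph{exploration density} of $f$ is
\[
w_f(e)\propto\int_{E_f}\exp\Big(-\frac{|e-e'|^2}{2\sigma_E^2}\Big)\,\mathrm d\mu(e'),\qquad \int w_f\,\mathrm d\mu=1,
\]
with the convention $w_f=1$ if $\mu(E_f)=0$. The kernel takes its values in $[1/H,1]$, where $H=\exp(\operatorname{diam}(\cE)^2/2\sigma_E^2)$. Hence $1/H\le w_f\le H$.

\begin{definition}
Given $k^t=k$, each individual $i$ receives $m$ examples $(e,c)$. All the examples are independent, and each is drawn as follows.
\begin{itemize}
\item With probability $1-\tau$ (\emph{social learning}), draw $e$ from $\mu$, draw $j$ with probability $\lambda_{ij}$, and set $c=k_j(e)$.
\item With probability $\tau$ (\emph{individual learning}, or \emph{innovation}), draw $e$ from $w_{k_i}\mu$, and draw $c$ from the Gaussian law with mean $k_i(e)$ and covariance $\sigma^2I$, conditioned on $\cC$.
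\end{itemize}
Then $k_i^{t+1}$ is a minimizer over $f\in\cF$, chosen measurably, of the sum of $|f(e)-c|^2$ over her examples.
\end{definition}

When $\tau>0$, the conditioning requires $\operatorname{vol}(\cC)>0$. Let $\psi(x)$ be the mean of the conditioned Gaussian centered at $x$. The \emph{boundary bias} is
\[
b_\cC=\sup_{f\in\cF,\ e\in\cE}|\psi(f(e))-f(e)|.
\]
It vanishes if $\cC=\R^l$, which is the case in the simulation with innovation in \cite{BDMR}. When $\tau=0$ we set $\psi(x)=x$.

The experience of an example of $i$ has density $p_i$ with respect to $\mu$. Given that experience, the example is an innovation with probability $\beta_i(e)$. These two functions are
\begin{equation}\label{eq:beta}
p_i=1-\tau+\tau w_{k_i}\ge p_*:=1-\tau+\frac\tau H\ge\frac1H,\qquad \beta_i=\frac{\tau w_{k_i}}{p_i}\le\tau H^2.
\end{equation}

\section{The case of a general class: convergence with individual learning}\label{sec:general}

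In this section $\cF$ is compact and convex, $c_{\min}>0$, and some power $\Gamma^{n_0}$ has a positive column. Thus
\begin{equation}\label{eq:kappa}
\kappa:=c_{\min}^{n_0}\sum_j\min_i(P^{n_0})_{ij}\in(0,1].
\end{equation}
As in \cite{CSZ,BDMR}, we split each step into an idealistic step, which corresponds to an infinite sample, and a sampling error. For $\tau=0$ the idealistic step is the average $\Lambda k$. For $\tau>0$ the regression function may leave $\cF$, and each individual projects it back in a norm that depends on her own state.

\subsection{Products of stochastic matrices}

The ergodicity coefficient of a stochastic matrix $A$ is $\erg(A)=\frac12\max_{i,i'}\sum_j|A_{ij}-A_{i'j}|$. It is convex and submultiplicative, and for $x_1,\dots,x_N$ in a normed space
\begin{equation}\label{eq:erg}
\erg(A)\le1-\sum_j\min_iA_{ij},\qquad \max_{i,j}\|(Ax)_i-(Ax)_j\|\le\erg(A)\max_{i,j}\|x_i-x_j\|.
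\end{equation}
See \cite{Seneta} for real $x_i$. The general case follows by applying linear forms.

\begin{lemma}\label{lem:product}
There is a geometrically decaying sequence $(a_t)_{t\ge0}$, with $\sum_ta_t=n_0/(\kappa(1-\tau))$, such that every product of $t$ matrices of the form $\tau I+(1-\tau)\Lambda(k)$, with arbitrary states $k$, has ergodicity coefficient at most $a_t$.
\end{lemma}

\begin{proof}
By \eqref{eq:lower} and \eqref{eq:erg}, a product of $s$ social learning matrices has coefficient at most $(1-\kappa)^{\lfloor s/n_0\rfloor}$, with $0^0=1$. Expanding the product and using convexity, we may take $a_t=\E(1-\kappa)^{\lfloor Y_t/n_0\rfloor}$, where $Y_t$ is binomial with parameters $t$ and $1-\tau$. With $\theta=\max(1-\kappa,1/2)^{1/n_0}$, we have $a_t\le2(\tau+(1-\tau)\theta)^t$. The value of the sum follows from $\sum_t\Prob(Y_t=s)=1/(1-\tau)$, which holds for each $s\ge0$.
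\end{proof}

\subsection{The idealistic step}

Fix a state $k$, and let $\|\cdot\|_i$ be the norm of $L^2(p_i\mu)$. Up to an additive constant, the expected loss $\E|f(e)-c|^2$ of individual $i$ is
\begin{equation}\label{eq:loss}
(1-\tau)\|f-(\Lambda k)_i\|^2+\tau\int|f-\psi\circ k_i|^2w_{k_i}\,\mathrm d\mu.
\end{equation}
Up to another constant, this equals $\|f-f_i^*\|_i^2$, where $f_i^*=(1-\beta_i)(\Lambda k)_i+\beta_i\,\psi\circ k_i$. Let $T_i(k)$ be a minimizer over $\cF$. It is the projection of $f_i^*$ on a convex set, so
\begin{equation}\label{eq:proj}
\|f-T_i(k)\|_i^2\le\|f-f_i^*\|_i^2-\|T_i(k)-f_i^*\|_i^2\qquad(f\in\cF).
\end{equation}

\begin{lemma}\label{lem:ideal}
Put $\chi=\tau(H-1)/p_*$. Then
\[
\|T_i(k)-\tau k_i-(1-\tau)(\Lambda k)_i\|\le(1-\tau)\chi D(k)+H^{5/2}\tau b_\cC.
\]
\end{lemma}

\begin{proof}
The function $g=\tau k_i+(1-\tau)(\Lambda k)_i$ belongs to $\cF$, and
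\[
f_i^*-g=\frac{\tau(1-\tau)(w_{k_i}-1)}{p_i}\big(k_i-(\Lambda k)_i\big)+\beta_i(\psi\circ k_i-k_i).
\]
We have $|w_{k_i}-1|\le H-1$ and $\|k_i-(\Lambda k)_i\|\le D(k)$. Therefore
\[
\|f_i^*-g\|_i\le p_*^{-1/2}\tau(1-\tau)(H-1)D(k)+H^2\tau b_\cC.
\]
By \eqref{eq:proj}, $\|T_i(k)-g\|\le p_*^{-1/2}\|T_i(k)-g\|_i\le p_*^{-1/2}\|f_i^*-g\|_i$.
\end{proof}

\subsection{Learning theory}

Let $\mathcal N(\cF,r)$ be the least size of an $r$-net contained in $\cF$, for the uniform norm. Define $\varepsilon(m)>0$ by
\[
\varepsilon(m)^2=\inf_{0<r\le1}\Big(r+\frac{1+\ln\mathcal N(\cF,r)}m\Big).
\]
By compactness, $\varepsilon(m)\to0$. The next lemma is the classical covering argument for convex classes \cite{LBW,CS}. We write it with exponential moments, because innovations may be unbounded.

\begin{lemma}\label{lem:learn}
The sampling error $\eta_t=\max_i\|k_i^{t+1}-T_i(k^t)\|$ satisfies $\E\exp(c_0m\eta_t^2)\le\exp(Cm\,\varepsilon(m)^2)$.
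\end{lemma}

\begin{proof}
Condition on $k^t=k$, fix $i$, and write $T=T_i(k)$. Let $M$ be the uniform diameter of $\cF$. For an example $(e,c)$, put $R=2M$ if it is social and $R=2M+2|c-k_i(e)|$ otherwise. Then $|f(e)-c|\le R/2$ for all $f\in\cF$.

The Gaussian mass of $\cC$ is a positive continuous function of the center, and the values of $\cF$ are bounded. So, for an innovation, the conditional density of $c-k_i(e)$ given $e$ is at most $C$ times a fixed Gaussian density. Hence $\E[R^2\exp(MR)+\exp R\mid e]\le K$ for a constant $K\ge1$. Put $s=1/K$.

Let $Z_f=|f(e)-c|^2-|T(e)-c|^2$. Then $|Z_f|\le R|f(e)-T(e)|\le RM$, and $\E Z_f\ge\|f-T\|_i^2$ by \eqref{eq:proj}. The inequality $\exp(-x)\le1-x+\frac12x^2\exp|x|$ gives
\[
\E\exp(-sZ_f)\le1-\Big(s-\frac{s^2K}2\Big)\|f-T\|_i^2\le\exp\Big(-\frac s2\|f-T\|_i^2\Big).
\]
Index the examples by $a$. Let $Y$ be the maximum of $\frac{sm}2\|f-T\|_i^2-s\sum_aZ_f^a$ over a minimal $r$-net. By independence, $\E\exp Y\le\mathcal N(\cF,r)$.

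The empirical minimizer $\hat f=k_i^{t+1}$ satisfies $\sum_aZ_{\hat f}^a\le0$. A point $f$ of the net within distance $r$ of $\hat f$ therefore satisfies $\sum_aZ_f^a\le r\sum_aR^a$. Since $\|\hat f-T\|_i^2\le2\|f-T\|_i^2+2r^2$ and $r,s\le1$, we get
\[
\frac{sm}8\|\hat f-T\|_i^2\le\frac Y2+\frac r2\sum_aR^a+\frac{mr}4.
\]
By the inequalities of Cauchy--Schwarz and Jensen, the exponential of the right side has expectation at most $\mathcal N(\cF,r)^{1/2}K^{mr/2}\exp(mr/4)$. Optimize in $r$, use $p_i\ge p_*$, and sum over $i$. The factor $N$ is absorbed because $m\,\varepsilon(m)^2\ge1$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{th:main}
Suppose that $\cF$ is compact and convex, that $c_{\min}>0$, and that $\Gamma^{n_0}$ has a positive column. Let $\kappa$ be given by \eqref{eq:kappa}, and let $\tau\in[0,1)$ satisfy
\begin{equation}\label{eq:cond}
\frac{\tau(H-1)}{1-\tau+\tau/H}<\frac{\kappa}{2n_0}.
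\end{equation}
There are constants $\alpha<1$ and $C$ such that, for all $k^0\in\cF^N$, $m\ge1$, $t\ge0$ and $\delta\in(0,1)$,
\[
d(k^t,\MF)\le C\Big(\alpha^td(k^0,\MF)+\varepsilon(m)+\sqrt{\frac{\ln(1/\delta)}m}+\tau b_\cC\Big)
\]
with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Put $D_t=D(k^t)$, $\tilde\eta_t=\eta_t+H^{5/2}\tau b_\cC$ and $\theta=2(1-\tau)\chi$. By Lemma \ref{lem:ideal},
\[
k^{t+1}=\big(\tau I+(1-\tau)\Lambda(k^t)\big)k^t+u^t,\qquad D(u^t)\le\theta D_t+2\tilde\eta_t.
\]
Iterate this identity along the trajectory. Lemma \ref{lem:product} and \eqref{eq:erg} give
\begin{equation}\label{eq:volterra}
D_t\le a_tD_0+\sum_{s<t}a_{t-1-s}(\theta D_s+2\tilde\eta_s).
\end{equation}

The series $a(z)=\sum_ta_tz^t$ has radius of convergence greater than $1$, and \eqref{eq:cond} says exactly that $\theta a(1)<1$. Choose $\alpha\in(0,1)$ such that $a(1/\alpha)<\infty$ and $\theta a(1/\alpha)<\alpha$. The series
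\[
\sum_th_tz^t:=\frac{a(z)}{1-\theta z\,a(z)}
\]
has nonnegative coefficients and converges at $1/\alpha$, so $h_t\le C\alpha^t$. By generating functions, the sequence that satisfies \eqref{eq:volterra} with equality is $h_tD_0+2\sum_{s<t}h_{t-1-s}\tilde\eta_s$. By induction it dominates $D_t$. Thus
\begin{equation}\label{eq:path}
D_t\le C\alpha^tD_0+C\sum_{s<t}\alpha^{t-1-s}\eta_s+C\tau b_\cC.
\end{equation}

The variable $\bar\eta=(1-\alpha)\sum_{s<t}\alpha^{t-1-s}\eta_s$ is a convex combination of $0,\eta_0,\dots,\eta_{t-1}$. By convexity and Lemma \ref{lem:learn}, $\E\exp(c_0m\bar\eta^2)\le\exp(Cm\,\varepsilon(m)^2)$. Markov's inequality gives $\bar\eta^2\le C(\varepsilon(m)^2+\ln(1/\delta)/m)$ with probability at least $1-\delta$.
\end{proof}

\begin{rem}
Condition \eqref{eq:cond} holds for all $\tau$ below a positive threshold that does not depend on $\cF$, $L$ or $\sigma$. It holds for every $\tau<1$ if $H(H-1)\le\kappa/(2n_0)$, that is, if $\sigma_E$ is large enough.

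If $\tau b_\cC=0$ and $d(k^0,\MF)>0$, taking $m$ large gives \eqref{eq:old}. The case $\tau=0$, $\Gamma>0$ is the theorem of \cite{BDMR}, whose threshold on $m$ is also finite only when $d(k^0,\MF)>0$.
\end{rem}

\begin{corollary}
Under the hypotheses of Theorem \ref{th:main}, suppose that $\tau b_\cC=0$, and that step $t$ uses $m_t$ examples with $\sum_t\varepsilon(m_t)<\infty$. Then, almost surely, all the $k_i^t$ converge in $L^2(\mu)$ to the same element of $\cF$.
\end{corollary}

\begin{proof}
Lemma \ref{lem:learn} gives $\E\eta_t\le C\varepsilon(m_t)$, so $\sum\eta_t<\infty$ almost surely. Then $\sum D_t<\infty$ by \eqref{eq:path}. By Lemma \ref{lem:ideal}, $\|k_i^{t+1}-k_i^t\|\le(1+\chi)D_t+\eta_t$, so each sequence is Cauchy. The limits agree because $D_t\to0$.
\end{proof}

\subsection{When innovation prevents agreement}

Neither condition \eqref{eq:cond} nor the term $\tau b_\cC$ can simply be deleted from Theorem \ref{th:main}.

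\begin{prop}\label{prop:counter}
Fix $\sigma_E,\sigma>0$ and $c_{\min}>0$. In each of the following cases, for every $\tau\in(0,1)$, there are a polytope $\cF$ and a state $k^0$ such that, whatever the likelihood landscape,
\[
\Prob\big(d(k^t,\MF)=d(k^0,\MF)>0\big)\ge1-Ct\exp(-c_0m)\qquad\text{for all }t,m.
\]
\begin{enumerate}
\item $\cC=\R^2$, so that $b_\cC=0$, and $N=6$, with suitable $\cE\subset\R$ and $\Gamma>0$ depending on $\tau$.
\item $\cC=[0,1]$, $\cE=\{0,1\}$ and $N=2$, with any $\Gamma$. Here $d(k^0,\MF)=\theta\tau/2$, where $\theta>0$ does not depend on $\tau$.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose that, at a vertex $v$ of $\cF$, the loss \eqref{eq:loss} has a positive derivative towards every other vertex. The corresponding derivatives of the empirical loss are sums of independent, identically distributed variables with positive mean and finite exponential moments. By Chernoff's bound they are all positive with probability at least $1-C\exp(-c_0m)$. By convexity, $v$ is then the only empirical minimizer. In both cases we apply this to finitely many states and take a union bound over the $t$ steps.

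(1) For $a\in\mathbb Z/6\mathbb Z$, put
\[
x_a=\big(\cos\tfrac{a\pi}3,\sin\tfrac{a\pi}3\big)^T,\qquad z_a=x_a+\tfrac12x_{a+1},\qquad B_a=4z_az_a^T.
\]
Since $x_{a+1}-x_{a+2}=x_a$ and $\langle z_a,x_{a+1}-x_a\rangle=-1/4$, we have
\begin{equation}\label{eq:hex}
x_{a+1}-x_{a+2}+B_a(x_{a+1}-x_a)=-\tfrac12x_{a+1}.
\end{equation}

Let $\epsilon>0$ be small. The set $\cE$ is a union of disjoint compact intervals of total length $1$, with Lebesgue measure. There are six intervals $M_a$ of length $\epsilon$, seven intervals $I_a,I_*$ of length $\epsilon^3$, and one more interval $O$. Each $M_a\cup I_a$ has diameter at most $2\epsilon$. The eight sets $M_a\cup I_a$, $I_*$, $O$ lie at mutual distance at least $1/\epsilon$. Let $\cF$ be the convex hull of the six functions
\[
v_a=\epsilon^{-3/2}x_a\mathbf 1_{I_*}+\epsilon^{-1}\sqrt{\frac{1-\tau}\tau}\sum_bB_b^{1/2}x_a\mathbf 1_{I_b}+(\epsilon,0)^T\mathbf 1_{M_a}.
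\]
The set $E_{v_a}$ is the union of $M_a$ and a set of measure $O(\epsilon^3)$. Before normalization, $w_{v_a}$ is therefore $\epsilon(1+o(1))$ on $M_a\cup I_a$ and $O(\epsilon^3)$ elsewhere. After normalization it is $(1+o(1))/\epsilon$ on $M_a\cup I_a$ and $O(\epsilon)$ elsewhere. Hence, as $\epsilon\to0$,
\[
\int\langle v_b,v_{b'}\rangle\,\mathrm d\mu\to\langle x_b,x_{b'}\rangle,\qquad
\tau\int\langle v_b,v_{b'}\rangle w_{v_a}\,\mathrm d\mu\to(1-\tau)\langle x_b,B_ax_{b'}\rangle.
\]

Index the individuals by $\mathbb Z/6\mathbb Z$. Take $\gamma_{i,i+2}=1$ and $\gamma_{ij}=\epsilon$ otherwise, so that $\lambda_{i,i+2}\ge c_{\min}/(c_{\min}+5\epsilon)$. Consider a state $k_i=v_{i+s}$ and the individual who holds $v_a$. By \eqref{eq:hex}, the derivative of her loss at $v_{a+1}$ in the direction $v_b-v_{a+1}$ tends to
\[
(1-\tau)\big(1-\langle x_{a+1},x_b\rangle\big)\ge\frac{1-\tau}2\qquad(b\ne a+1).
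\]
Fix $\epsilon$ so small that all these derivatives are positive. Starting from $k_i^0=v_i$, we get $k_i^t=v_{i+t}$ with the stated probability. This state is a permutation of $k^0$.

(2) Let $a=\theta\tau$, and let $\cF$ be the segment with ends $v_1=a\mathbf 1_{\{0\}}$ and $v_2=a\mathbf 1_{\{1\}}$. Take $k^0=(v_1,v_2)$. The numbers $w_+=w_{v_1}(0)>w_-=w_{v_1}(1)$ do not depend on $a$. The derivative of the loss of individual $1$ at $v_1$, in the direction $v_2-v_1$, is at least
\[
-2a^2+\tau a\big(w_+(\psi(a)-a)-w_-\psi(0)\big).
\]
Since $\psi$ is continuous and $\psi(0)>0$, this is positive for all $\tau\in(0,1)$ once $\theta$ is small. The same holds for individual $2$ at $v_2$. So $k^t=k^0$ with the stated probability.
\end{proof}

\section{The case of finitely many experiences: all rates and all sample sizes}\label{sec:finite}

From now on, $\cE$ has $q$ elements and carries counting measure, $\cC=\R^l$, and $\cF$ is the set of all maps from $\cE$ to $\R^l$. The volume term in the credibility is then zero. The least squares value at $e$ is the average of the concepts received at $e$. An individual who receives no example at $e$ keeps her previous value there. We write $k(e)=(k_i(e))_i$ and
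\[
D_e(k)=\max_{i,j}|k_i(e)-k_j(e)|,\qquad S(k)^2=\sum_eD_e(k)^2.
\]
The spread $S(k)$ and the distance $d(k,\MF)$ are comparable up to constants.

\subsection{A random matrix representation}

Consider one step from $k$ to $k'$. The \emph{label} of an example consists of its experience, its type (social or innovation) and its source. The source of an innovation of $i$ is $i$. Let $m_i(e)$ be the number of examples of $i$ at $e$, and let $r_i(e)$ be the number of innovations among them. Then
\begin{equation}\label{eq:rep}
k'(e)=A(e)k(e)+\xi(e),
\end{equation}
where $A_{ij}(e)$ is the fraction of these examples with source $j$. Given all the labels, the $\xi_i(e)$ are independent centered Gaussian vectors with covariance $\sigma^2r_i(e)m_i(e)^{-2}I$. If $m_i(e)=0$, then $A_{ij}(e)=\mathbf 1_{i=j}$ and $\xi_i(e)=0$.

The rows of $A(e)$ are independent. By counting examples, and using $m_i(e)\le m$,
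\begin{equation}\label{eq:means}
\E A_{ij}(e)\ge\frac{(1-\tau)\lambda_{ij}}q,\qquad \E\frac{r_i(e)}m\ge\frac\tau{Hq}.
\end{equation}
The variable $Y=m_i(e)$ is binomial with parameters $m$ and $p=p_i(e)/q\ge1/(Hq)$. The elementary relations
\[
\E\frac1{Y+1}=\frac{1-(1-p)^{m+1}}{(m+1)p},\qquad \E\frac1{(Y+1)(Y+2)}\le\frac1{(mp)^2}
\]
imply
\begin{equation}\label{eq:binom}
\E[Y^{-1};Y\ge1]=\frac1{mp}+O(m^{-2}),\qquad \Prob(Y=0)+\E[Y^{-2};Y\ge1]\le\frac C{m^2}.
\end{equation}
Since $\E[r_i(e)\mid Y]=\beta_i(e)Y$, it follows that
\begin{equation}\label{eq:xi}
\E|\xi|^2\le C\tau/m,\qquad \E|\xi|^4\le C/m^2.
\end{equation}

The zero concept has a special role in the model, and we need to know that it disappears. Let $\Omega_e$ be the set of states for which no convex combination of $k_1(e),\dots,k_N(e)$ with rational coefficients is zero. The set $\Omega=\bigcap_e\Omega_e$ has full Lebesgue measure.

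\begin{lemma}\label{lem:omega}
Let $\tau>0$. Almost surely, the process never leaves $\Omega$ once it is there. From any state,
\[
\Prob(k^q\in\Omega)\ge\Big(\frac\tau{Hq}\Big)^{Nq},\qquad \Prob(k^1\notin\Omega)\le Nq\Big(1-\frac\tau{Hq}\Big)^m.
\]
\end{lemma}

\begin{proof}
Condition on the labels. By \eqref{eq:rep}, a rational convex combination of the $k_i'(e)$ is a rational convex combination of the $k_j(e)$, plus a term that is either zero or a nondegenerate Gaussian. There are countably many combinations, so $k\in\Omega_e$ implies $k'\in\Omega_e$ almost surely. If $r_i(e)\ge1$ for all $i$, the Gaussian term is always nondegenerate, and $k'\in\Omega_e$ almost surely whatever $k$ is.

Each example is an innovation at $e$ with probability at least $\tau/(Hq)$. Treating one experience per step gives the first bound. A union bound gives the second.
\end{proof}

\subsection{Convergence to a common knowledge}

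\begin{theorem}\label{th:finite}
In the setting of this section, let $\tau\in[0,1)$ and assume one of the following:
\begin{enumerate}
\item[(a)] $c_{\min}>0$ and some power of $\Gamma$ has a positive column;
\item[(b)] $c_{\min}=0$, $\Gamma>0$ and $\tau>0$.
\end{enumerate}
There are constants $\alpha<1$, $c_0$ and $C$ such that, for all $k^0$, $m\ge1$ and $t\ge1$,
\[
c_0\sqrt{\frac\tau m}\le\Big(\E\,d(k^t,\MF)^2\Big)^{1/2}\le C\Big(\alpha^td(k^0,\MF)+\sqrt{\frac\tau m}\Big).
\]
Moreover,
\begin{equation}\label{eq:four}
\big(\E S(k^t)^4\big)^{1/4}\le C\big(\alpha^tS(k^0)+m^{-1/2}\big).
\end{equation}
\end{theorem}

\begin{proof}
Fix $e$, and write $k^s(e)=A_sk^{s-1}(e)+\xi^s(e)$. We first find $n_1\ge1$ and $\kappa_1>0$ such that, for every initial state and every $m$,
\begin{equation}\label{eq:block}
\E\erg(A_{n_1}\cdots A_1)\le1-\kappa_1.
\end{equation}

In case (a), let column $j_*$ of $\Gamma^{n_1}$ be positive, and let $R_s=\{i:(\Gamma^s)_{ij_*}>0\}$. For $1\le s\le n_1$ and each $i$, choose $\phi_s(i)$ with $\gamma_{i\phi_s(i)}>0$, taking $\phi_s(i)\in R_{s-1}$ when $i\in R_s$. Then $\phi_1\circ\dots\circ\phi_{n_1}$ is constant and equal to $j_*$. So every entry of column $j_*$ of $A_{n_1}\cdots A_1$ is at least $\prod_s\prod_i(A_s)_{i\phi_s(i)}$. Condition successively on the past, and use the independence of the rows, \eqref{eq:means} and \eqref{eq:lower}. This bounds the expectation of the product below by a positive constant. Now \eqref{eq:block} follows from \eqref{eq:erg}.

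In case (b), first let $k^0\in\Omega$. The credibility $c_{ij}=\prod_{e'}L(e',k_j^0(e'))$ does not depend on $i$. If $j_*$ maximizes it, then $\lambda_{ij_*}\ge P_{\min}:=\min_{a,j}P_{aj}$ for all $i$. Hence
\begin{equation}\label{eq:onestep}
\E\erg(A_1)\le1-\E\prod_i(A_1)_{ij_*}\le1-\Big(\frac{(1-\tau)P_{\min}}q\Big)^N\qquad(k^0\in\Omega).
\end{equation}
For a general state, Lemma \ref{lem:omega} and submultiplicativity give \eqref{eq:block} with $n_1=q+1$.

By \eqref{eq:erg} and \eqref{eq:rep}, for every $s\ge1$,
\[
D_e(k^{t+s})\le\erg(A_{t+s}\cdots A_{t+1})D_e(k^t)+2\sum_{a=1}^s|\xi^{t+a}|.
\]
Take $s=n_1$ and $p\in\{2,4\}$. Since $\erg^p\le\erg$, the Markov property and \eqref{eq:block} give
\[
\big(\E D_e(k^{t+n_1})^p\big)^{1/p}\le(1-\kappa_1)^{1/p}\big(\E D_e(k^t)^p\big)^{1/p}+2n_1\sup_s\big(\E|\xi^s|^p\big)^{1/p}.
\]
Iterate, use $\erg\le1$ for the last incomplete block, and apply \eqref{eq:xi}. This proves both upper bounds.

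For the lower bound, condition on the previous state and on the labels. By \eqref{eq:means},
\[
\E|k_1^t(e)-k_2^t(e)|^2\ge\E|\xi_1^t(e)|^2\ge\sigma^2\,\E\frac{r_1(e)}{m^2}\ge\frac{\sigma^2\tau}{Hqm}.\qedhere
\]
\end{proof}

\section{Creation of knowledge}\label{sec:creation}

Theorem \ref{th:finite} says that the individuals nearly agree. We now ask what they agree on. We keep the setting of Section \ref{sec:finite}, assume case (b), and suppose that
\begin{equation}\label{eq:U}
\begin{gathered}
L(e,c)=\exp(-U_e(c))\quad\text{for }c\ne0,\qquad 0\le U_e\in C^2(\R^l),\\
\nabla^2U_e\text{ is bounded},\qquad |\nabla U_e(c)|\to\infty\text{ as }|c|\to\infty.
\end{gathered}
\end{equation}
The landscape may have many peaks. If $|\nabla U_e(c)|\ge1$ for $|c|\ge R$, following the steepest descent until it reaches the ball of radius $R$ shows that $U_e(c)\ge|c|-R$. So every positive power of $L(e,\cdot)$ is integrable.

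Put $U(f)=\sum_eU_e(f(e))$. On $\Omega$ we have $E_{k_i}=\cE$. The numbers $p_i(e)$ and $\beta_i(e)$ then depend only on $e$, and we call them $p_e$ and $\beta_e$. Also, on $\Omega$,
\begin{equation}\label{eq:softmax}
\lambda_{ij}=\frac{P_{ij}\exp(-U(k_j))}{\sum_aP_{ia}\exp(-U(k_a))}.
\end{equation}

\subsection{The effective size of a population}

\begin{definition}
Let $\pi$ be the probability vector with $\pi^TP=\pi^T$. The \emph{effective size} is $\Ne=1/\sum_i\pi_i^2$. Put $Q_e=\beta_eI+(1-\beta_e)P$ and $B=\diag(\pi)-P^T\diag(\pi)P$. The \emph{selection exponent} at $e$ is
\begin{equation}\label{eq:nu}
\nu_e=2\Ne(1-\beta_e)\sum_{s\ge0}\tr\big((Q_e^s)^TBQ_e^s\big).
\end{equation}
\end{definition}

The matrix $B$ is positive semidefinite by Jensen's inequality, and $B\mathbf e=0$. The series converges because $Q_e^s\to\mathbf e\pi^T$ geometrically.

\begin{prop}\label{prop:nu}
One has
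\[
0<2\Ne(1-\beta_e)\big(1-\max_{i,j}P_{ij}\big)\le\nu_e\le2(\Ne-1),
\]
and $\nu_e\to2(\Ne-1)$ as $\tau\to0$. If all the rows of $P$ are equal, then $\nu_e=2(\Ne-1)/(1+\beta_e)$.
\end{prop}

\begin{proof}
The term $s=0$ is $\tr B=1-\sum_{i,j}\pi_iP_{ij}^2$, which gives the lower bound. Write $|x|_\pi^2=\sum_i\pi_ix_i^2$. By convexity,
\[
(1-\beta_e)x^TBx=(1-\beta_e)\big(|x|_\pi^2-|Px|_\pi^2\big)\le|x|_\pi^2-|Q_ex|_\pi^2.
\]
Apply this to column $j$ of $Q_e^s$, and sum over $s$ and $j$. The right side telescopes to $\sum_j(\pi_j-\pi_j^2)=1-1/\Ne$, which gives the upper bound. Equality holds at $\beta_e=0$, and the series converges uniformly for $\beta_e\le1/2$. This gives the limit. If $P=\mathbf e\pi^T$, the term of index $s$ is $\beta_e^{2s}(1-1/\Ne)$.
\end{proof}

\subsection{A Lyapunov function}

Let $\cP$ be the transition kernel. For $k\in\Omega$, put
\[
X=\sum_i\pi_ik_i,\qquad y_i=k_i-X,\qquad \omega=S(k)+m^{-1/2}.
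\]
Primes denote values after one step, and expectations are conditional on $k$. Both $X(e)$ and $(A(e)k(e))_i$ lie in the convex hull of the $k_j(e)$. With \eqref{eq:xi}, this gives
\begin{equation}\label{eq:incr}
|X'-X|\le\max_i|k_i'-X|\le S+|\xi|,\qquad \E(S+|\xi|)^p\le C\omega^p\quad(1\le p\le4).
\end{equation}

Given $m_i(e)\ge1$, row $i$ of $A(e)$ is the empirical distribution of $m_i(e)$ independent draws from row $i$ of $\beta_eI+(1-\beta_e)\Lambda$. Hence $\E A(e)=I+s_e(\Lambda-I)$, where
\[
s_e=(1-\beta_e)\Prob(m_i(e)\ge1)\in\Big[\frac{1-\tau}q,1\Big].
\]
Since $\pi^TP=\pi^T$, we obtain
\begin{equation}\label{eq:drift}
\E[X'(e)-X(e)]=s_eu(e),\qquad u=\sum_{i,j}\pi_i(\lambda_{ij}-P_{ij})y_j.
\end{equation}

Let $h(x)=\min(x^2,|x|)$. Then $h(ax)\ge a^2h(x)$ for $0\le a\le1$, and so $h(x+z)\le4h(x)+4|z|$.

\begin{lemma}\label{lem:lyap}
For each $m\ge1$ there is a function $W$ on $\Omega$, with $0\le W(k)\le C(1+|k|^2)$, such that
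\[
\cP W\le W-\frac{c_0}mh\big(|\nabla U(X)|\big)-S^2+\frac Cm.
\]
\end{lemma}

\begin{proof}
Define
\[
V(k)=\sum_e\frac{U_e(X(e))}{s_e},\qquad G(k)=\sum_{i,j}\pi_i(P_{ij}-\lambda_{ij})U(k_j).
\]
The Hessian of $U$ is bounded, so $\langle\nabla U(X),y_j\rangle=U(k_j)-U(X)+O(S^2)$. Taylor's formula, \eqref{eq:incr} and \eqref{eq:drift} give
\begin{equation}\label{eq:V}
\cP V-V\le\langle\nabla U(X),u\rangle+C\omega^2\le-G+C\omega^2.
\end{equation}

Put $x_{ij}=\ln(P_{ij}/\lambda_{ij})$. By \eqref{eq:softmax}, $x_{ij}-U(k_j)$ does not depend on $j$. Since $x(1-\exp(-x))\ge h(x)/2$ for all real $x$,
\begin{equation}\label{eq:G}
G=\sum_{i,j}\pi_iP_{ij}\,x_{ij}\big(1-\exp(-x_{ij})\big)\ge c_0\,h\big(U(k_1)-U(k_2)\big)\ge0.
\end{equation}
Here we used that one of $|x_{i1}|$ and $|x_{i2}|$ is at least $|U(k_1)-U(k_2)|/2$.

The gain $G$ vanishes at consensus, but innovation restores it in one step. To see this, let $Z=\langle\nabla U(X),k_1'-k_2'\rangle$, and choose $e$ with $|\nabla U_e(X(e))|\ge|\nabla U(X)|/\sqrt q$. Given the labels, $Z$ is Gaussian with standard deviation at least
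\[
\sqrt{\frac{r_1(e)}m}\cdot\frac{\sigma|\nabla U(X)|}{\sqrt{qm}}.
\]
Whatever its mean, a Gaussian variable is at least its standard deviation in absolute value with probability at least $1-2/\sqrt{2\pi}>1/5$. By \eqref{eq:means}, it follows that $\E h(Z)\ge\frac{c_0}mh(|\nabla U(X)|)$. Moreover $Z=U(k_1')-U(k_2')+O((S+|\xi|)^2)$. Applying \eqref{eq:G} at $k'$, we get
\begin{equation}\label{eq:PG}
\cP G\ge\frac{c_0}mh\big(|\nabla U(X)|\big)-C\omega^2.
\end{equation}

Finally, \eqref{eq:onestep}, \eqref{eq:xi} and Young's inequality give $\cP(S^2)\le(1-c_0)S^2+C/m$. Set $W=V+\cP V+KS^2$. Using \eqref{eq:V} at $k$ and at $k'$, we find
\[
\cP W-W\le-G-\cP G+C\omega^2+K\Big(-c_0S^2+\frac Cm\Big).
\]
For a large constant $K$, the inequality of the lemma follows from \eqref{eq:G} and \eqref{eq:PG}. The bound on $W$ holds because $U$ grows at most quadratically.
\end{proof}

\subsection{The motion of the common knowledge}

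Let $\nabla_e$ and $\Delta_e$ be the gradient and the Laplacian in the variable $X(e)$. Put $v_e=\sigma^2q\beta_e/p_e>0$ and
\[
\mathcal L\varphi=\sum_e\frac{v_e}{2\Ne}\big(\Delta_e\varphi-\nu_e\langle\nabla_eU,\nabla_e\varphi\rangle\big).
\]
The drift \eqref{eq:drift} depends on the deviations $y$, which fluctuate at every step. We average it by the perturbed test function method \cite{Kushner}.

\begin{lemma}\label{lem:gen}
Let $\varphi\in C_c^\infty(\cF)$. There is a function $\Phi(k)=\varphi(X)+O(S^2)$ such that, on $\Omega$,
\[
\Big|\cP\Phi-\Phi-\frac1m\mathcal L\varphi(X)\Big|\le C\omega^3.
\]
The constants depend on $\varphi$.
\end{lemma}

\begin{proof}
Define a quadratic form on arrays $z=(z_i(e))$ by
\[
F_X(z)=-\sum_{a,j}B_{aj}\langle\nabla U(X),z_a\rangle\sum_e(1-\beta_e)\langle\nabla_e\varphi(X),z_j(e)\rangle.
\]
Write $(Qz)(e)=Q_ez(e)$, and put
\[
\varphi_1(X,z)=\sum_{s\ge0}F_X(Q^sz),\qquad \Phi(k)=\varphi(X)+\varphi_1(X,y).
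\]
Since $B\mathbf e=0$, the series converges geometrically, and $\varphi_1(X,z)$ is unchanged when the same function is added to every $z_i$. The coefficients of the quadratic form $\varphi_1(X,\cdot)$ are bounded and Lipschitz in $X$. By \eqref{eq:incr} and \eqref{eq:drift},
\begin{equation}\label{eq:taylor}
\begin{split}
\cP\Phi-\Phi={}&\sum_es_e\langle\nabla_e\varphi(X),u(e)\rangle+\frac12\E\,\nabla^2\varphi(X)(X'-X,X'-X)\\
&+\big(\E\varphi_1(X,y')-\varphi_1(X,y)\big)+O(\omega^3).
\end{split}
\end{equation}
Outside the support of $\varphi$, the three main terms vanish, and so does $\mathcal L\varphi$. We may therefore assume that $X$ lies in this compact set.

\emph{First term.} The right side of \eqref{eq:softmax} has bounded first and second derivatives with respect to the numbers $U(k_a)$. Hence $|\Lambda-P|\le C\min(S,1)$ and
\[
\lambda_{ij}-P_{ij}=-P_{ij}\langle\nabla U(X),y_j-(Py)_i\rangle+O(S^2).
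\]
It follows that $u=-\sum_{a,j}B_{aj}\langle\nabla U(X),y_a\rangle y_j+O(S^3)$. Since $s_e=1-\beta_e+O(m^{-2})$, the first term is $F_X(y)+O(\omega^3)$.

\emph{Second term.} By \eqref{eq:rep}, we have $k_i'-X=(Qy+\xi+\zeta)_i$ with $\zeta(e)=(A(e)-Q_e)y(e)$. The rows of $A(e)$ are empirical distributions, so \eqref{eq:binom} gives $\E|A(e)-Q_e|^2\le C(m^{-1}+|\Lambda-P|^2)$. Thus
\begin{equation}\label{eq:zeta}
\E|\zeta|^2\le C\min(\omega^4,\omega^2),\qquad\text{and so}\qquad \E\big[|\zeta|(|y|+|\xi|+|\zeta|)\big]\le C\omega^3.
\end{equation}
The scalar coordinates of $\xi$ are centered and uncorrelated. By \eqref{eq:binom}, those of $\xi_i(e)$ have variance $v_e/m+O(m^{-2})$. Since $X'-X=\sum_i\pi_i(\xi_i+\zeta_i)$, the second term is
\[
\frac1m\sum_e\frac{v_e}{2\Ne}\Delta_e\varphi+O(\omega^3).
\]

\emph{Third term.} We have $\varphi_1(X,y')=\varphi_1(X,Qy+\xi+\zeta)$ and $\varphi_1(X,Qy)-\varphi_1(X,y)=-F_X(y)$. By \eqref{eq:zeta}, the third term is $-F_X(y)+\E\varphi_1(X,\xi)+O(\omega^3)$. The covariance of $\xi$ gives
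\[
\E\varphi_1(X,\xi)=-\frac1m\sum_ev_e(1-\beta_e)\langle\nabla_eU,\nabla_e\varphi\rangle\sum_{s\ge0}\tr\big((Q_e^s)^TBQ_e^s\big)+O(m^{-2}).
\]
Adding the three terms and using \eqref{eq:nu} proves the lemma.
\end{proof}

\subsection{The equilibrium}

We use two classical results.
\begin{itemize}
\item \emph{Foster's criterion} \cite[Theorems 11.3.4 and 13.3.3]{MT}. Consider an irreducible aperiodic chain with a small set $K$. Suppose that a finite function $W\ge0$, bounded on $K$, satisfies $\cP W\le W-1+b\mathbf 1_K$ for some $b<\infty$. Then the chain has a unique invariant probability, and converges to it in total variation from every state.
\item \emph{Echeverr\'ia's theorem} \cite[Theorem 4.9.17]{EK}. Let $\mathcal L$ be a diffusion operator with continuous coefficients. If a probability $\varrho$ satisfies $\int\mathcal L\varphi\,\mathrm d\varrho=0$ for all $\varphi\in C_c^\infty$, then the martingale problem for $\mathcal L$ has a stationary solution with marginal $\varrho$.
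\end{itemize}

\begin{theorem}\label{th:gibbs}
In the setting of Section \ref{sec:finite}, suppose that $0<\tau<1$, $\Gamma>0$, $c_{\min}=0$, and that \eqref{eq:U} holds.
\begin{enumerate}
\item For every $m\ge1$, the law of $k^t$ converges in total variation to a probability $\Pi_m$ that does not depend on $k^0$.
\item As $m\to\infty$, $\Pi_m$ converges weakly to the law $\Pi$ of $(f,\dots,f)$, where the values $f(e)$ are independent and $f(e)$ has density
\[
\frac{L(e,c)^{\nu_e}}{\int_{\R^l}L(e,c')^{\nu_e}\,\mathrm dc'}.
\]
\item For every $k^0$, the time average $\frac1T\sum_{t=1}^T\operatorname{Law}(k^t)$ converges weakly to $\Pi$ whenever $m\to\infty$ and $T/m\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Fix $m$. With probability at least $(\tau/(Hq))^{mN}$, all the examples of a step are innovations at a prescribed $e$. Such a step adds independent Gaussians of covariance $\sigma^2I/m$ to the $k_i(e)$ and changes nothing else. So, for each $t\ge q$, $\cP^t(k,\cdot)$ dominates a fixed multiple of a nondegenerate Gaussian law centered at $k$, whose covariance does not depend on $k$. The chain on $\Omega$ is therefore irreducible for Lebesgue measure and aperiodic, and bounded sets are small.

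The function $\frac{c_0}mh(|\nabla U(X)|)+S^2$ tends to infinity with $|k|$. By Lemma \ref{lem:lyap}, Foster's criterion applies on $\Omega$. By Lemma \ref{lem:omega}, $\Omega$ is reached almost surely from any state. The strong Markov property gives (1).

(3) Here the constants may depend on $k^0$. By Lemma \ref{lem:omega}, \eqref{eq:rep} and \eqref{eq:xi}, there is $R$ such that the event $\{k^1\in\Omega,\ |k^1|\le R\}$ has probability tending to $1$. We condition on this event, and write $\bar\Pi$ for the resulting time average. Summing Lemma \ref{lem:lyap} over $t$, and applying \eqref{eq:four} from time $1$, we get
\[
\int h(|\nabla U(X)|)\,\mathrm d\bar\Pi\le C\Big(1+\frac mT\Big),\qquad m\int\omega^3\,\mathrm d\bar\Pi\le C\Big(\frac mT+\frac1{\sqrt m}\Big).
\]
Under $\bar\Pi$, the laws of $X$ are thus tight and $S$ tends to $0$ in probability. Next, sum Lemma \ref{lem:gen} over $t$. The terms $\cP\Phi-\Phi$ telescope, and $\E|\Phi(k^t)|\le C$ by \eqref{eq:four}. Hence
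\[
\Big|\int\mathcal L\varphi(X)\,\mathrm d\bar\Pi\Big|\le C\Big(\frac mT+\frac1{\sqrt m}\Big)\longrightarrow0.
\]
Every limit point $\varrho$ of the laws of $X$ therefore satisfies $\int\mathcal L\varphi\,\mathrm d\varrho=0$ for all $\varphi\in C_c^\infty$.

The operator $\mathcal L$ has a Lipschitz drift and a constant nondegenerate diffusion matrix. Its martingale problem is thus well posed. By Girsanov's theorem its transition laws are equivalent to Lebesgue measure, so it has at most one invariant probability. By Echeverr\'ia's theorem, at most one probability satisfies the equation above. Integration by parts shows that the density proportional to $\exp(-\sum_e\nu_eU_e(X(e)))$ does. This proves (3).

(2) Fix $k^0$. By (1), we can choose $T_m\ge m^2$ such that the time average up to $T_m$ is within $1/m$ of $\Pi_m$ in total variation. Now apply (3).
\end{proof}

\noindent\textit{Example.} In Test 3 of \cite{BDMR}, all the $\gamma_{ij}$ equal $1$, the initial state is zero, and $L(e,c)=\exp(-(c-1)^2)$ for $c\ne0$. With $c_{\min}=0$, the limiting common value $f(e)$ is Gaussian with mean $1$ and variance
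\[
\frac{1+\beta_e}{4(N-1)}.
\]
The population is centered on the most likely function, but it keeps an error of order $N^{-1/2}$ that larger samples do not remove.

\begin{corollary}\label{cor:wise}
Consider a sequence of populations as in Theorem \ref{th:gibbs}, in which only $N$ and $\Gamma$ vary. Suppose that each $U_e$ has a unique minimizer $f_*(e)$, and that $\max_{i,j}P_{ij}$ stays bounded away from $1$. The limiting common knowledge $f$ tends to $f_*$ in probability if and only if $\max_i\pi_i\to0$.
\end{corollary}

\begin{proof}
By Laplace's method, the density proportional to $\exp(-\nu U_e)$ concentrates at $f_*(e)$ as $\nu\to\infty$. For $0<\nu\le\nu_0$ it is bounded by $1/\int\exp(-\nu_0U_e)$, so it cannot concentrate along a sequence of bounded exponents. By Proposition \ref{prop:nu}, $\nu_e\to\infty$ if and only if $\Ne\to\infty$. Finally, $(\max_i\pi_i)^2\le1/\Ne\le\max_i\pi_i$.
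\end{proof}

\subsection{Comparison with other models}\label{sec:comparison}

Equilibria given by a power of the fitness are classical in population genetics. Lande \cite{Lande} obtained one for the mean phenotype through a diffusion approximation. Sella and Hirsh \cite{SH} found, for rare mutations, the exponents $N-1$ for the Moran model and $2(N-1)$ for the haploid Wright--Fisher model. For an unstructured population, our exponent $2(N-1)/(1+\beta_e)$ lies between these two values. Theorem \ref{th:gibbs} derives such a law for the least squares dynamics, with the exponent \eqref{eq:nu} for an arbitrary positive structure matrix.

The condition $\max_i\pi_i\to0$ is the one Golub and Jackson \cite{GJ} found for the averaging of independent unbiased signals. In Corollary \ref{cor:wise} the initial state is forgotten, and information about the world enters only through credibility.

When all the $\gamma_{ij}$ are equal, \eqref{eq:softmax} gives the weights of consensus-based optimization \cite{PTTM}. The gradient-like motion of that algorithm is studied in \cite{RKGF}. Its long-time behavior with persistent noise is studied in \cite{BDP,FHKM}, where accuracy comes from many particles and sharply peaked weights. In Theorem \ref{th:gibbs}, the number of individuals and the likelihood are fixed.

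\section{Conclusion}

The convergence theorem of \cite{BDMR} extends to individual learning. For an arbitrary compact convex class it holds under condition \eqref{eq:cond}, up to a boundary term that vanishes when concepts are unrestricted. For finitely many experiences and unconstrained functions it holds at every rate $\tau<1$ and every sample size, with an error of optimal order in $m$. In that setting, and without a credibility floor, the accuracy of the common knowledge is governed by the effective size of the population. If one individual keeps a fixed share of the influence, the selection exponent stays bounded however many individuals are added.

Proposition \ref{prop:counter} shows that some condition like \eqref{eq:cond} is needed, but we do not claim that this one is optimal. We also leave open the form of the equilibrium for infinitely many experiences and for structure matrices with zero entries.

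\begin{thebibliography}{99}

\bibitem{BDP} P. Bianchi, R.-A. Dragomir and V. Priser, Consensus-based optimization beyond finite-time analysis, arXiv:2509.12907 (2025).

\bibitem{BDMR} S. Billiard, M. Derex, L. Maisonneuve and T. Rey, Convergence of knowledge in a stochastic cultural evolution model with population structure, social learning and credibility biases, \emph{Math. Models Methods Appl. Sci.} 30, no. 14 (2020). Numbering refers to arXiv:1911.05482.

\bibitem{CS} F. Cucker and S. Smale, On the mathematical foundations of learning, \emph{Bull. Amer. Math. Soc.} 39 (2002), 1--49.

\bibitem{CSZ} F. Cucker, S. Smale and D.-X. Zhou, Modeling language evolution, \emph{Found. Comput. Math.} 4 (2004), 315--343.

\bibitem{EK} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{FHKM} M. Fornasier, H. Huang, J. Klemenc and G. Malaspina, From consensus-based optimization to evolution strategies: proof of global convergence, arXiv:2602.11677 (2026).

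\bibitem{GJ} B. Golub and M. O. Jackson, Na\"ive learning in social networks and the wisdom of crowds, \emph{Amer. Econ. J. Microecon.} 2 (2010), 112--149.

\bibitem{Henrich} J. Henrich, Demography and cultural evolution: how adaptive cultural processes can produce maladaptive losses. The Tasmanian case, \emph{American Antiquity} 69 (2004), 197--214.

\bibitem{Kushner} H. J. Kushner, \emph{Approximation and Weak Convergence Methods for Random Processes}, MIT Press, 1984.

\bibitem{Lande} R. Lande, Natural selection and random genetic drift in phenotypic evolution, \emph{Evolution} 30 (1976), 314--334.

\bibitem{LBW} W. S. Lee, P. L. Bartlett and R. C. Williamson, The importance of convexity in learning with squared loss, \emph{IEEE Trans. Inform. Theory} 44 (1998), 1974--1980.

\bibitem{MT} S. P. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, Springer, 1993.

\bibitem{PTTM} R. Pinnau, C. Totzeck, O. Tse and S. Martin, A consensus-based model for global optimization and its mean-field limit, \emph{Math. Models Methods Appl. Sci.} 27 (2017), 183--204.

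\bibitem{Powell} A. Powell, S. Shennan and M. G. Thomas, Late Pleistocene demography and the appearance of modern human behavior, \emph{Science} 324 (2009), 1298--1301.

\bibitem{RKGF} K. Riedl, T. Klock, C. Geldhauser and M. Fornasier, Gradient is all you need? How consensus-based optimization can be interpreted as a stochastic relaxation of gradient descent, arXiv:2306.09778 (2023).

\bibitem{SJ} A. D. Sarwate and T. Javidi, Distributed learning of distributions via social sampling, arXiv:1305.4548 (2013).

\bibitem{SH} G. Sella and A. E. Hirsh, The application of statistical physics to evolutionary biology, \emph{Proc. Natl. Acad. Sci. USA} 102 (2005), 9541--9546.

\bibitem{Seneta} E. Seneta, \emph{Non-negative Matrices and Markov Chains}, 2nd ed., Springer, 1981.

\bibitem{WZS} Y. Wu, K. Zhou and W. Su, When does model collapse occur in structured interactive learning?, arXiv:2605.20151 (2026).

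\end{thebibliography}

\end{document}
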